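\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\K}{\mathbf{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}

\title{The Reach of Hidden Star-Convexity in Gain-Scheduled LQR:\\
A Complexity Threshold at Mismatch Ratio One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Shakeri, Baranyi, and Mesbahi proved that gradient descent on the gain-scheduled LQR cost converges linearly on a sublevel component of the optimum if a mismatch ratio $\tau$ is uniformly below one there. We show that one is the exact limit for polynomial-time methods, unless $\mathrm{P}=\mathrm{NP}$. Given a start in a component on which $\tau\le1$, an $\eps$-optimal schedule can be computed in time polynomial in the input length and $\log(1/\eps)$. With $\tau\le1+\delta$, for any $\delta>0$, halving the optimality gap is NP-hard. This holds even far below the critical level, at which the component first acquires a second stationary point. The height of the critical level above the optimum is PSPACE-hard to approximate within any constant factor. The fraction of this height that the ratio certifies has no positive universal lower bound, which answers a question of those authors. The lower bounds use two vertices, three grid points, and open-loop stable plants, with data of polynomial length that may be exponentially ill-conditioned.
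\end{abstract}

\section{Introduction}

Gradient descent finds the optimal gain of a single linear quadratic regulator from any stabilizing start~\cite{fazel}. A gain schedule ties the gains of a whole plant family to a few vertex gains, and this coupling can destroy that property. Shakeri, Baranyi, and Mesbahi~\cite{sbm} showed that the scheduled cost retains a hidden form of star-convexity, and that a single ratio $\tau$ measures how much of it the true gradient inherits. Their analysis singles out two cost levels above the optimal value $\J^\star$. Below $c_\tau$, the ratio is less than one on the sublevel component of the optimum, and descent has an explicit linear rate. Below the critical level $c^\dagger\ge c_\tau$, that component has no other stationary point, so descent with small steps still converges. They ask whether the fraction $(c_\tau-\J^\star)/(c^\dagger-\J^\star)$, which is $0.47$ in their example, has a positive universal lower bound. They also ask how to certify that a level is below $c^\dagger$.

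Other guarantees for shared gains assume nearly identical plants~\cite{fujinami} or treat a finite-horizon surrogate~\cite{rhpg}. The closest hardness results in control concern the existence of a stabilizing gain. They include the classical results of~\cite{bt} and the recent proofs that static output feedback is NP-hard~\cite{lofberg,acnt} and $\exists\mathbb{R}$-complete~\cite{liu}. None of these supplies the algorithm with a start in the basin of the global optimum. For general polynomials, testing convexity is NP-hard~\cite{aopt}, and finding a critical point is hard under standard conjectures even when none is spurious~\cite{ah}. Exponentially long paths that encode a computation appear in the complexity theory of gradient descent~\cite{fghs} and of homotopy methods~\cite{gps}. We borrow that idea, together with the repeated angle doubling behind Nesterov's Chebyshev--Rosenbrock function~\cite{jarre}. On the positive side, Lee and Valiant~\cite{lv} minimize globally star-convex functions in polynomial time. Here star-convexity is available only on a possibly nonconvex component, for which no separation oracle is given.

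This paper determines how far the hypothesis on $\tau$ can be relaxed. The contributions are the following.
\begin{itemize}
\item If $\tau\le1$ on a component and a start in it is given, the optimal cost can be approached in polynomial time. No margin below one is needed, and conditioning enters only through the bit length of the data (\S\ref{sec:upper}).
\item If $\tau\le1+\delta$ instead, halving the gap is NP-hard. This holds even when the start lies in the component of the optimum and in the lowest $\delta$-fraction of the range below $c^\dagger$. On these instances every polygonal descent path that halves the gap has exponentially many segments (\S\ref{sec:lower}).
\item The fraction certified by $\tau$ can be arbitrarily small, in a fixed dimension and with a nondegenerate minimizer. Testing the hypothesis of~\cite{sbm} is coNP-hard (\S\ref{sec:lower}).
\item The height $c^\dagger-\J^\star$ is PSPACE-hard to approximate within any constant factor, even given an accurate approximation of the minimizer. Hence no system of efficiently checkable certificates covers a fixed fraction of it, unless $\mathrm{NP}=\mathrm{PSPACE}$ (\S\ref{sec:lower}).
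\end{itemize}
All lower bounds hold with two vertices and three grid points. They concern the gap $\J-\J^\star$, not the quotient $\J/\J^\star$. The hardness results let the state dimension grow and use numbers of exponential magnitude, so we do not claim hardness in the strong sense. The construction is described in \S\ref{sec:valley}, and its technical proofs are in the appendix.

\textit{Notation:} $\|\cdot\|$ is the Euclidean, Frobenius, or $\ell^2$ norm, and $\|\cdot\|_2$ is the spectral norm. A bound \emph{in $C^2$} applies to a function, its gradient, and its Hessian. All data are rational and written in binary. A quantity is \emph{moderate} if it is at most $2^{\mathrm{poly}}$, for a fixed polynomial in the length of the data. When parameters are chosen in succession, the constant in $O(\eta)$ is moderate in the data chosen \emph{before} $\eta$. Thus $\eta$ can be made ``sufficiently small'' with polynomially many bits. Each construction makes a bounded number of such choices.

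\section{Preliminaries and Problem Formulation}\label{sec:prelim}

We use the setting of~\cite{sbm}. An \emph{instance} consists of vertex systems $(A_i,B_i)$, $i=1,\dots,N$, with $n$ states and $m$ inputs, matrices $Q,R,\Sigma_0\succ0$, and a grid $\rho_1,\dots,\rho_S$. The grid points carry weights $\nu_s>0$ that sum to one and probability vectors $w(\rho_s)$ that span $\mathbb{R}^N$. A \emph{schedule} is a tuple $\K=(K_1,\dots,K_N)$. At the parameter value $\rho$,
\[
x_{t+1}=A(\rho)x_t+B(\rho)u_t,\qquad u_t=-K(\rho)x_t,\qquad
(A,B,K)(\rho)=\sum_i w_i(\rho)(A_i,B_i,K_i),
\]
with $\mathbb{E}\,x_0x_0^\top=\Sigma_0$. A schedule is \emph{feasible} if it stabilizes the plant at every grid point. Its cost is
\[
\J(\K)=\sum_s\nu_s\,\mathbb{E}_{\rho_s}\sum_{t\ge0}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)=\sum_s\nu_s\tr(P_s\Sigma_0),
\]
where $P_s$ is the closed-loop value matrix. The cost is analytic and has compact sublevel sets. On $\{\J\le c\}$ the norms of $\K$, $\nabla\J$, and $\nabla^2\J$ are moderate in the instance and $c$~\cite[App.~A]{sbm}.

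Let $\K^\star$ be a minimizer, with value $\J^\star$ and covariances $\Sigma_s^\star=\mathbb{E}_{\rho_s}\sum_tx_tx_t^\top$. Put
\[
Q_H(\K)=\sum_s\nu_s\tr\big(\Sigma_s^\star\Delta_s^\top H_s\Delta_s\big),\quad
\Delta_s=K(\rho_s)-K^\star(\rho_s),\quad H_s=R+B(\rho_s)^\top P_sB(\rho_s).
\]
This is positive for $\K\ne\K^\star$. By~\cite[Cor.~1]{sbm}, the \emph{mismatch ratio} $\tau$ is determined at such $\K$ by
\begin{equation}\label{eq:tau}
\D(\K):=\langle\nabla\J(\K),\K-\K^\star\rangle-\big(\J(\K)-\J^\star\big)=\big(1-\tau(\K)\big)\,Q_H(\K).
\end{equation}
Bounds on $\tau$ always exclude the point $\K^\star$. If the segment from $\K^\star$ to $\K^\star+\Delta$ is feasible, integration by parts gives
\begin{equation}\label{eq:defect}
\D(\K^\star+\Delta)=\int_0^1t\,\nabla^2\J(\K^\star+t\Delta)[\Delta,\Delta]\,dt .
\end{equation}

For $c>\J^\star$, let $\G_c$ be the component of $\{\J\le c\}$ that contains $\K^\star$. The two levels of~\cite{sbm} are
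\[
c^\dagger=\sup\{c:\ \K^\star\text{ is the only stationary point in }\G_c\},\qquad
c_\tau=\inf\{c:\ \textstyle\sup_{\G_c}\tau\ge1\}.
\]
The linear rate of~\cite{sbm} assumes $\sup_{\G_c}\tau<1$.

If $\tau\le1$ on $\G_c$, then $\G_c$ is star-shaped about $\K^\star$. Indeed, its points of cost below $c$ are interior, and at its points of cost $c$ the cost strictly decreases toward $\K^\star$ by~\eqref{eq:tau}.

For $N=1$ there is only one plant, and for $S=N$ the grid points decouple. Our lower bounds use the smallest remaining design.

\begin{definition}
An instance is \emph{minimal} if $N=2$, $w(\rho)=(1-\rho,\rho)$, the grid is $\{0,\frac12,1\}$ with equal weights, $B_1=B_2$, and $A(\rho)$ is nilpotent for every $\rho$.
\end{definition}

\section{Polynomial Time up to Ratio One}\label{sec:upper}

The ellipsoid method may query points outside $\G_c$, where the gradient is useless or undefined. A line search from inside $\G_c$ supplies a valid cut at such points. The same kind of search is used in accelerated methods for star-convex functions~\cite{hss}.

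\begin{theorem}\label{thm:upper}
There is an algorithm that takes an instance, a feasible schedule $\K^{(0)}$, and $\eps\in(0,1)$, and runs in time polynomial in the input length and $\log(1/\eps)$, with the following property. If $\K^{(0)}\in\G_c$ and $\tau\le1$ on $\G_c$ for some $c$, it returns a schedule of cost at most $\J^\star+\eps$. Its iterates form a polygonal path in $\G_c$ along which the cost does not increase.
\end{theorem}

\begin{proof}
We maintain an iterate $\K\in\G_c$, initially $\K^{(0)}$. Given any rational schedule $\mathbf{Y}$, let $\varphi(t)=\J(\K+t(\mathbf{Y}-\K))$. Cramer's rule, applied to the Lyapunov equations, computes $\varphi$ as a rational function in polynomial time.

If $\varphi'(0)\ge0$, set $\hat t=0$. Otherwise the cost decreases until the first positive zero $t_1$ of $\varphi'$. Up to that point the segment remains feasible, because sublevel sets are compact. If there is no zero in $(0,1]$, set $\hat t=1$. If there is one, use real root isolation~\cite{bpr} to find a dyadic $\hat t\in[0,t_1]$ with $\varphi'(\hat t)\ge-\eps/2$. By the Hessian bound, the number of bits needed is polynomial in the input length, $\log(1/\eps)$, and the length of $\mathbf{Y}$.

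Replace $\K$ by $\K+\hat t(\mathbf{Y}-\K)$ and let $g=\nabla\J(\K)$. In each case the new iterate lies in $\G_c$, and $\langle g,\mathbf{Y}-\K\rangle=(1-\hat t)\varphi'(\hat t)\ge-\eps/2$. While the gap exceeds $\eps$, equation~\eqref{eq:tau} therefore gives
\[
\langle g,\mathbf{Y}-\K^\star\rangle\ \ge\ \J(\K)-\J^\star-\eps/2\ >\ \eps/2 .
\]
Let $G\ge1$ be a moderate bound on the gradient over $\{\J\le\J(\K^{(0)})\}$. Then the halfspace $\{\K':\langle g,\K'-\mathbf{Y}\rangle\le0\}$ contains the ball of radius $\eps/(2G)$ about $\K^\star$.

Feed these cuts to the central-cut ellipsoid method, started from a ball of moderate radius that contains the small ball. Stop if $g=0$. The method makes polynomially many queries of polynomial length. It ends with an ellipsoid of smaller volume than the small ball, which contains every point of the initial ball that satisfies all the cuts~\cite[Thm.~3.2.1]{gls}. This is impossible if the gap exceeds $\eps$ throughout. The cost never increases, so the last iterate is $\eps$-optimal. Each step adds polynomially many bits to the iterate, so the total time is polynomial.
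\end{proof}

\section{The Valley Construction}\label{sec:valley}

The hard instances contain a narrow valley that slopes toward the optimum and carries out a computation along its length. The first lemma transfers a polynomial landscape to a minimal instance. Its part~(c) shows that a bound on $\tau$ slightly above one excludes none of these landscapes.

\begin{lemma}[realization]\label{lem:real}
Let $f=\sum_jq_j^2$, where the $q_j$ are given polynomials of degree at most two on $\mathbb{R}^d$. Let $T\ge1$ and $0<\eps\le\frac14$. In polynomial time one can construct a minimal instance and a number $\J_0$ with the following properties. There are linear coordinates $\K=\Psi(v,Z)$, $v\in\mathbb{R}^d$, such that $F=\J\circ\Psi-\J_0$ and $\B=\{\|(v,Z)\|\le T\}$ satisfy:
\begin{enumerate}
\item[(a)] Every schedule in $\Psi(\B)$ stabilizes the plant at every $\rho\in[0,1]$. On $\B$, the function $F-f(v)-\|Z\|^2$ is bounded by $\eps$ in $C^2$.
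\item[(b)] Every feasible schedule with $F\le1$ has $f(v)+\|Z\|^2\le F+\eps$.
\item[(c)] If $\K^\star\in\Psi(\B)$, then $\tau\le1+\eps$ on $\Psi(\B)$.
\end{enumerate}
The maps $v\mapsto\Psi(v,0)$ and $\K\mapsto v$ are explicit and rational, and $\|\Psi\|_2\le3$. The dimensions of the instance depend only on $d$ and the number of squares.
\end{lemma}

The proof is in Appendix~\ref{app:real}. From now on we identify a schedule with its coordinates.

A \emph{circuit} $\pi$ on $k$ bits is a list of gates. Each gate flips one target bit if its control bits, at most two and different from the target, are all $1$. A circuit thus permutes $\{0,1\}^k$. If a bijection and its inverse have small Boolean circuits, then the bijection has a circuit of this kind of polynomial size, with auxiliary bits that start and end at zero~\cite{bennett73,toffoli}. The next lemma, proved in Appendix~\ref{app:circuit}, iterates a circuit along the solution curves of a quadratic system. Complex variables stand for pairs of real ones.

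\begin{lemma}[simulation]\label{lem:circuit}
Given a circuit $\pi$ and an integer $p\ge1$ in unary, one can construct in polynomial time a quadratic map $\Phi(\theta,\zeta)$ and a radius $r_0\in(0,1)$ as follows. Here $\theta$ is real, $\zeta$ and $\Phi$ are complex vectors of equal length, and the coordinates of $\zeta$ include $z_0$, $z$, and $b=(b_1,\dots,b_k)$.
\begin{enumerate}
\item[(a)] For $\theta\in\mathbb{R}$ and $\|\phi\|<r_0$, the equation $\Phi(\theta,\zeta)=\phi$ has exactly $2^k$ solutions $\zeta^\iota(\theta,\phi)$, $\iota\in\{0,1\}^k$. These \emph{sheets} are smooth and have a moderate bound in $C^2$, uniformly in $\theta$. The point $\zeta^\iota(0,0)$ is explicit and rational, with $z_0=z=1$ and $b=(-1)^\iota$.
\item[(b)] For $\phi=0$ we have $z_0=e^{2\mathrm{i}\arctan\theta}$ and $z=z_0^{2^{p+1}}$. Along sheet $\iota$, the vector $b$ executes the circuit from the input $\iota$, once per turn of $z$, and backward when $\theta$ decreases. That is, $b_j$ stays within $\frac14$ of $(-1)^{\text{bit }j}$, except while a gate is flipping that bit.
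\item[(c)] On sheet $\iota$ and for $\pm\theta\ge1$, we have $b=(-1)^{\pi^{\pm2^p}(\iota)}+O(\|\phi\|+1/|\theta|)$.
\end{enumerate}
\end{lemma}

We call $\zeta^0$ the \emph{main sheet} and $\theta\mapsto\zeta^0(\theta,0)$ the \emph{main curve}. A \emph{guard} is a real quadratic polynomial $\chi(\zeta)$. With one more real variable $\sigma$, put $v=(\theta,\zeta,\sigma)$ and
\begin{equation}\label{eq:f}
\begin{gathered}
f=f_0+\eps_2^2\,\psi,\qquad
f_0=\eps_1^2(\theta-\theta_1)^2+\|\Phi\|^2+(\sigma^2-\chi)^2,\\
\psi=(\sigma-1)^2+\sum_{j=1}^k4^j\,|b_j-1|^2 .
\end{gathered}
\end{equation}
The first term of $f_0$ tilts the valleys toward $\theta_1$. The last term turns a valley back where the guard reaches zero. The function $\psi$ breaks ties between valleys.

The \emph{valley instance} is obtained by applying Lemma~\ref{lem:real} to $f$ with tolerance $\eps_3$. Its parameters are chosen in the order
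\[
(\pi,p),\quad\chi,\quad r,\quad\theta_1,\quad\eps_1,\quad T,\quad\eps_2,\quad\eps_3 .
\]
The numbers $r<r_0$, $\eps_2$, and $\eps_3$ are sufficiently small, and $0<\eps_1\le1$. The radius $T$ is such that $\B$ contains $\{f_0+\|Z\|^2\le r^2\}$. A moderate $T$ suffices by Lemma~\ref{lem:circuit}(a).

\begin{lemma}[valleys]\label{lem:valley}
Let $0<\varrho\le r$ be fixed before $\eps_2$. Suppose that $\chi\ge\frac12$ on the part of the main curve where $\eps_1|\theta-\theta_1|\le\varrho$. Let $\Omega^\pm$ be the set of points on the main sheet with $\pm\sigma>0$ and $f_0+\|Z\|^2<\varrho^2$. Then each of $\Omega^\pm$ contains exactly one stationary point of $F$, and the Hessian there is positive definite. For $c\le\varrho^2/2$, each set $\Omega^\pm\cap\{F\le c\}$ is empty or a component of $\{F\le c\}$.
\end{lemma}

\begin{proof}
Use $(\theta,\phi,\phi_0,Z)=(\theta,\Phi,\sigma^2-\chi,Z)$ as coordinates on $\Omega^\pm$. They range over the open ellipsoid on which
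\begin{equation}\label{eq:chart}
\eps_1^2(\theta-\theta_1)^2+\|\phi\|^2+\phi_0^2+\|Z\|^2
\end{equation}
is less than $\varrho^2$. The inverse map is $\zeta=\zeta^0(\theta,\phi)$, $\sigma=\pm\sqrt{\chi+\phi_0}$. The radicand is at least $\frac12-O(r)\ge\frac14$, so the inverse has moderate first and second derivatives.

By Lemma~\ref{lem:real}(a), $F$ differs from~\eqref{eq:chart} by $O(\eps_2^2+\eps_3)$ in $C^2$. Hence $F$ is strongly convex in these coordinates. It is below $\varrho^2/2$ at the center and above $\varrho^2/2$ near the boundary, which proves the first claim. The set $\Omega^\pm\cap\{F\le c\}$ is compact and convex in these coordinates. It is therefore connected, and both closed and open in $\{F\le c\}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\textsc{Subset Sum} gives positive integers $a_0,\dots,a_{k_0}$ and asks for a subset of the $k_0$ items $a_1,\dots,a_{k_0}$ with sum $a_0$. Deciding whether one exists is NP-complete~\cite{gj}.

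\begin{theorem}\label{thm:np}
Given $\delta\in(0,1)$ and a \textsc{Subset Sum} problem with $k_0$ items, one can construct in polynomial time a minimal instance and a feasible schedule $\K^{(0)}$, of cost $c$, such that the following hold whenever the problem has a solution.
\begin{enumerate}
\item[(i)] The minimizer is unique, its Hessian is positive definite, and $\K^{(0)}\in\G_c$.
\item[(ii)] $\tau\le1+\delta$ on $\G_c$.
\item[(iii)] $c^\dagger<\infty$ and $0<c-\J^\star\le\delta\,(c^\dagger-\J^\star)$.
\item[(iv)] A solution can be read in polynomial time from any feasible $\K$ with $\J(\K)-\J^\star\le\frac12(c-\J^\star)$.
\item[(v)] Every polygonal path in $\G_c$ from $\K^{(0)}$ to such a $\K$ has at least $2^{k_0+1}$ segments.
\end{enumerate}
In particular, for every fixed $\delta$, halving the gap is NP-hard under the promises (i)--(iii).
\end{theorem}

\begin{proof}
\emph{The circuit.} Let $p=k_0+1$. The circuit acts on an answer register, which occupies bits $1,\dots,k_0$, and on a counter and a tally, both taken modulo $2^p$. The low $k_0$ bits of the counter name a candidate subset. One round does the following.
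\begin{itemize}
\item If the candidate is a solution and the top counter bit is $0$, add the candidate bitwise modulo two to the register provided the tally is zero. Then increment the tally, whatever its value.
\item If the candidate is a solution and the top counter bit is $1$, decrement the tally.
\item Increment the counter.
\end{itemize}
A round is an efficiently invertible bijection, so it has a circuit $\pi$. When all bits outside the register start at zero, $2^p$ rounds restore them and add to the register the solution that is least in binary order. Hence $\pi^{2^p}(0)=\pi^{-2^p}(0)=\iota^\star$, where $\iota^\star$ has the least solution in the register and zeros elsewhere.

\emph{The guard.} Put
\[
\ell(b)=\sum_{j=1}^{k_0}a_j(1-\re b_j)-2a_0,\qquad
\chi=1-\ell(b)^2+\mu\,(1+\re z_0).
\]
At a sign vector, $\ell$ is an even integer, and it vanishes exactly when the register holds a solution. On the main curve, $\ell^2=O(1/(1+\theta^2))$ by Lemma~\ref{lem:circuit}, while $1+\re z_0=2/(1+\theta^2)$. A moderate $\mu$ therefore gives $\chi\ge1$ on the whole main curve. We take $\mu=(\sigma_0^2+4a_0^2-1)/2$ for a large integer $\sigma_0$, so that $\chi=\sigma_0^2$ at $\theta=0$. Lemma~\ref{lem:valley} applies with $\varrho=r$.

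\emph{Rounding.} Consider any point with $f_0<r^2$ and $\theta\ge\theta_1/4\ge1$, on any sheet. By Lemma~\ref{lem:circuit}(c), $b$ is within $O(r+1/\theta_1)$ of a sign vector $\hat b$. Consequently
\[
0\le\sigma^2=1-\ell(\hat b)^2+O(r+1/\theta_1).
\]
For $r$ small and $\theta_1$ large, this forces $\ell(\hat b)=0$ and puts $\sigma$ near a sign $\hat\sigma$. We thus have
\begin{equation}\label{eq:round}
\ell(\hat b)=0,\qquad|\psi(b,\sigma)-\psi(\hat b,\hat\sigma)|\le1 .
\end{equation}
Now choose $\eps_1$ with $\eps_1^2\theta_1^2\le\delta r^2/8$, and require $\eps_3\le\delta$. Let $\K^{(0)}$ have coordinates $v=(0,\zeta^0(0,0),\sigma_0)$ and $Z=0$. All parameters come from a priori bounds, so the construction does not need to know whether a solution exists.

\emph{The minimizer.} Let $\bar v$ be the center of $\Omega^+$, where $f_0=0$. By Lemma~\ref{lem:real}(a) and~(b), every global minimizer satisfies
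\[
f_0+\|Z\|^2+\eps_2^2\psi\ \le\ \eps_2^2\psi(\bar v)+2\eps_3 .
\]
So it has $f_0+\|Z\|^2=O(\eps_2^2)$ and $\psi\le\psi(\bar v)+1$, and~\eqref{eq:round} applies both to it and to $\bar v$. The values of $\psi$ at sign vectors are distinct multiples of four. Among those with $\ell=0$, the least is attained at $((-1)^{\iota^\star},1)$, which is the rounding of $\bar v$. The rounded value at the minimizer exceeds this by at most three, so the two roundings coincide. By Lemma~\ref{lem:circuit}(c) and the injectivity of $\pi$, the minimizer lies on the main sheet, hence in $\Omega^+$. Lemma~\ref{lem:valley} shows that it is unique and nondegenerate.

\emph{Conclusions.} We have $\K^{(0)}\in\Omega^+$, and
\[
F(\K^{(0)})=\eps_1^2\theta_1^2+O(\eps_2^2+\eps_3),\qquad F(\K^\star)=O(\eps_2^2+\eps_3).
\]
Lemma~\ref{lem:valley} gives $\K^{(0)}\in\G_c\subset\Omega^+$, which completes~(i). Lemma~\ref{lem:real}(c) then gives~(ii).

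Lemma~\ref{lem:valley} also gives $c^\dagger-\J^\star\ge r^2/4$, whereas $0<c-\J^\star\le\delta r^2/4$. The stationary point in $\Omega^-$ is joined to $\K^\star$ by a segment in $\B$, on which the cost is bounded. Hence $c^\dagger<\infty$, which proves~(iii).

By Lemma~\ref{lem:real}(b), a schedule that halves the gap has $f_0\le\frac9{16}\eps_1^2\theta_1^2$, and so $\theta\ge\theta_1/4$. By~\eqref{eq:round}, the signs of $\re b_1,\dots,\re b_{k_0}$ encode a solution. This proves~(iv).

On $\G_c$, the coordinate $z$ is within $O(r)\le\frac12$ of $\exp(2^{p+2}\mathrm{i}\arctan\theta)$. Along a path from $\theta=0$ to $\theta\ge1$, its argument therefore grows by at least $2^p-\frac13$ half-turns. Since $z$ is linear in $\K$ and does not vanish on $\G_c$, each segment contributes less than one half-turn. This proves~(v).
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:np} use the same model of computation, so together they place the threshold at $\tau=1$. Part~(v) needs no complexity assumption. It applies to every method whose steps are segments inside the initial sublevel set, however the directions are computed. It also settles the question about the certified fraction.

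\begin{corollary}\label{cor:fraction}
There are fixed dimensions $n,m$ with the following property. For every $\delta>0$, some minimal instance of these dimensions has a unique nondegenerate minimizer, a finite critical level, and
\[
\frac{c_\tau-\J^\star}{c^\dagger-\J^\star}\le\delta .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:np} with $k_0=1$ and $a_0=a_1=1$. The dimensions do not depend on $\delta$. By~(v), $\G_c$ is not star-shaped about $\K^\star$, so $\tau>1$ somewhere on it. Thus $c_\tau\le c$, and~(iii) gives the bound.
\end{proof}

One might hope to replace $\tau$ by a less conservative certificate. The next theorem limits all such attempts.

\begin{theorem}\label{thm:pspace}
Fix $\delta\in(0,1)$. Consider minimal instances with a unique nondegenerate minimizer and a finite critical level. It is PSPACE-hard to distinguish
\[
c^\dagger-\J^\star\le1\qquad\text{from}\qquad c^\dagger-\J^\star\ge1/\delta ,
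\]
even given a schedule $\K^{(0)}$ with $\|\K^{(0)}-\K^\star\|\le\delta$ and $\J(\K^{(0)})-\J^\star\le\delta$.
\end{theorem}

\begin{proof}
It is PSPACE-hard to decide whether a circuit, iterated from the zero input, ever flips bit~$1$. We recall why. Every PSPACE language is decided in polynomial space by a reversible machine~\cite{bennett89}, whose initial configuration we may take to have no predecessor. Attach a direction bit to each configuration. Step in that direction when possible, and reverse the direction otherwise. This is an efficiently invertible permutation, and the orbit of the initial configuration visits exactly the configurations of the computation. Relabel the initial state as zero. After each step, flip a fresh bit~$1$ if the configuration is accepting.

Given such a circuit on $k$ bits, form the valley instance with
\[
p=k+1,\qquad\chi=\re b_1,\qquad\theta_1=0,\qquad\eps_1^2\le\delta r^2/12 .
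\]
By Lemma~\ref{lem:circuit}(a), $\chi\ge\frac12$ on the main curve for $|\theta|\le\theta_0$, where $\theta_0\le1$ and $1/\theta_0$ is moderate. So Lemma~\ref{lem:valley} applies with $\varrho=\eps_1\theta_0$. Let $\K^{(0)}$ be the center of $\Omega^+$, with $v=(0,\zeta^0(0,0),1)$ and $Z=0$. There $f=0$.

By Lemma~\ref{lem:real}, every global minimizer has $f+\|Z\|^2\le2\eps_3$. Thus $\theta$, $\Phi$, $\sigma-1$, $Z$, and all $b_j-1$ are $O(\sqrt{\eps_3})$. By Lemma~\ref{lem:circuit}(a), the minimizer lies on the main sheet, within $O(\sqrt{\eps_3})$ of $\K^{(0)}$. It therefore lies in $\Omega^+$, and it is unique and nondegenerate. Moreover $\J(\K^{(0)})-\J^\star\le2\eps_3$. As before, the stationary point $\K^-$ in $\Omega^-$ makes $c^\dagger$ finite.

Suppose that bit $1$ is never flipped. The orbit of a permutation is a cycle, so the backward run does not flip it either. Then $\chi\ge\frac34$ on the whole main curve. Lemma~\ref{lem:valley} with $\varrho=r$ gives $c^\dagger-\J^\star\ge r^2/4$.

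Suppose that bit $1$ is flipped. This happens within $2^k$ rounds, so $\chi$ has a first zero $\theta_+\in(0,1]$ on the main curve. The two arcs
\[
v=\big(\theta,\ \zeta^0(\theta,0),\ \pm\sqrt{\chi}\big),\qquad Z=0,\qquad0\le\theta\le\theta_+,
\]
meet at $\theta_+$ and join the centers of $\Omega^+$ and $\Omega^-$. They lie in $\B$, and $F\le2\eps_1^2$ on them. By Lemma~\ref{lem:valley}, the centers are joined to $\K^\star$ and $\K^-$ within $\{F\le\varrho^2/2\}$. Hence $c^\dagger-\J^\star\le3\eps_1^2$.

Dividing $Q$ and $R$ by $3\eps_1^2$ gives the stated alternatives. The bounds on $\K^{(0)}$ hold for $\eps_3$ sufficiently small.
\end{proof}

\begin{corollary}\label{cor:cert}
Fix $\delta\in(0,1)$. Suppose a polynomial-time verifier accepts a level $c$, together with a certificate, only when $c\le c^\dagger$. Suppose also that for every instance in the class of Theorem~\ref{thm:pspace} it accepts some $c\ge\J^\star+\delta(c^\dagger-\J^\star)$, with level and certificate of polynomial length. Then $\mathrm{NP}=\mathrm{PSPACE}$.
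\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:pspace} with $\delta/3$. An accepted level above $\J(\K^{(0)})+1$ exists exactly in the second alternative. This puts the complement of a PSPACE-hard problem in NP.
\end{proof}

The ratio can be evaluated at any single schedule, but bounding it over a component is also intractable. The proof is in Appendix~\ref{app:conp}.

\begin{proposition}\label{prop:conp}
Given a minimal instance with a unique nondegenerate minimizer and a level $c>\J^\star$, it is coNP-hard to decide whether $\sup_{\G_c}\tau<1$.
\end{proposition}

\section{Conclusion}

The condition $\tau\le1$ can cover an arbitrarily small part of the range on which descent converges. It nevertheless marks the limit of what a bound on the ratio can guarantee in polynomial time, unless $\mathrm{P}=\mathrm{NP}$, and excluding spurious stationary points from the component does not move that limit. The critical level itself is PSPACE-hard to locate, even with an accurate minimizer in hand.

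Two questions remain open. The first is whether the lower bounds persist for polynomially conditioned data. The second is whether they persist for plants of fixed order as the number of vertices grows.

\appendix
\section{Technical Proofs}

\subsection{Proof of the Realization Lemma}\label{app:real}

The middle grid point will carry the polynomial. The two ends will force the gain in the middle to be, almost exactly, an output feedback.

First append $\kappa\|v\|^2$ to the list of the $q_j$. Here $\kappa\in(0,1]$ is so small that $\kappa^2\|v\|^4$ is bounded by $\eps/2$ in $C^2$ on $\B$. Call the new list $q_1,\dots,q_{d'}$ and its sum of squares $\bar f$. Let $\B'$ be the ball of radius $T+5+2/\sqrt\kappa$. Three small parameters $\eta_1,\eta_2,\eta_3$ are then chosen in this order.

\medskip\noindent\emph{Step 1: filters.}
Identify a sequence with its power series in the unit delay $\lambda$. Let $m=2d$ and $M=2d+1$. Index $\mathbb{R}^m$ by pairs $(i,a)$ with $1\le i\le d$ and $a\in\{0,1\}$. Define a row $L$ and a column $W$ by
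\[
L_{ia}=\lambda^{\alpha_{ia}},\quad\alpha_{ia}=Mi+ai,\qquad
W_{jb}=\lambda^{\beta_{jb}},\quad\beta_{jb}=M^2j+bj .
\]
The number $\alpha_{ia}+\beta_{jb}$ is less than $M^3$, and its base-$M$ digits are $j$, $i$, and $ai+bj$. The only coincidences among these numbers are therefore $\alpha_{i0}+\beta_{i1}=\alpha_{i1}+\beta_{i0}$. So the kernel of $X\mapsto LXW$ on $\mathbb{R}^{m\times m}$ consists of the matrices $X(v)$ with
\[
X(v)_{i0,i1}=v_i=-X(v)_{i1,i0}
\]
and zeros elsewhere. Parametrize its orthogonal complement linearly as $X'(Z_3)$, with $\|LX'(Z_3)W\|=\|Z_3\|$. Then $\|X'(Z_3)\|\le\|Z_3\|$.

Write $\sum_{l=1}^{d'}q_l(v)\lambda^l=e_0+\sum_je_jv_j+\sum_{i,j}e_{ij}v_iv_j$, where the coefficients are polynomials in $\lambda$. Let $D=3M^3+d'$. Define a scalar $G_0$, a row $G_1$, and a matrix $G_2$ by
\[
G_0=\lambda^De_0,\qquad(G_1)_{j0}=\lambda^{D-\beta_{j1}}e_j,\qquad
(G_2)_{i1,j0}=\lambda^{D-\alpha_{i0}-\beta_{j1}}e_{ij},
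\]
with all other entries zero. Then
\[
\tilde q(X):=G_0+G_1XW+LXG_2XW\quad\text{satisfies}\quad
\tilde q(X(v))=\lambda^D\sum_lq_l(v)\lambda^l .
\]

Let $\omega$ be the unit impulse, and consider the signals
\begin{equation}\label{eq:filters}
y=W\omega+\eta_1G_2u,\qquad o=\eta_1G_0\,\omega+(L+\eta_1G_1)u .
\end{equation}
Under the feedback $u=Xy$ with $X=X(v)+\eta_1X'(Z_3)$, we obtain the identity of formal power series
\begin{equation}\label{eq:output}
\eta_1^{-1}o=LX'(Z_3)W+\tilde q(X)+\eta_1(G_1+LXG_2)X(I-\eta_1G_2X)^{-1}G_2XW .
\end{equation}
The exponents of the three terms lie in the disjoint ranges
\[
[0,M^3),\qquad[D-M^3,\,D+d'+M^3),\qquad[2D-2M^3,\,\infty).
\]
The three terms are therefore orthogonal.

\medskip\noindent\emph{Step 2: the instance.}
Let $\xi_t$ consist of shift registers holding $u_{t-1},\dots,u_{t-2D}$ and $\omega_t,\dots,\omega_{t-2D+1}$. Then $\xi_{t+1}=A_0\xi_t+B_0u_t$, where $A_0$ is a nilpotent shift, $B_0^\top B_0=I$, and $B_0^\top A_0=0$. The impulse corresponds to a unit initial vector $\xi_0=\mathbf{e}$. Equations~\eqref{eq:filters} read $y_{t+1}=C\xi_t$ and $o_t=C_o\xi_t$. The rows of $C$ read distinct cells of the $\omega$ register, so $CC^\top\succeq I$.

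The plant has state $x=(\xi,y,h)$ and dynamics
\[
\xi_{t+1}=A_0\xi_t+B_0u_t,\qquad y_{t+1}=2\rho\,C\xi_t,\qquad h_{t+1}=(2\rho-1)B_0^\top\xi_t .
\]
It is affine in $\rho$ and nilpotent, and its input matrix is constant. Take $R=3\eta_2I$ and
\[
Q=3\diag\big(\eta_1^{-2}C_o^\top C_o+\eta_2I,\ \eta_2I,\ \eta_3^{-2}I\big),\qquad
\Sigma_0=\diag\big(\mathbf{e}\mathbf{e}^\top+\eta_2I,\ \eta_3^4I,\ \eta_2I\big).
\]
At the grid point $\rho$, define
\[
U_\rho=\mathbb{E}\|u\|^2,\qquad
V_\rho=\mathbb{E}\big[\eta_1^{-2}\|o\|^2+\eta_2(\|\xi\|^2+\|y\|^2+\|u\|^2)\big],
\]
and let $V_\rho^\circ$ be the value of $V_\rho$ at zero gain. We have $h_{t+2}=(2\rho-1)u_t$, while $h_0$ and $h_1$ do not depend on the gain. Hence, for a computable rational constant $\J_0$,
\begin{equation}\label{eq:split}
\J-\J_0=V_{1/2}+\sum_{\rho\in\{0,1\}}\big(\eta_3^{-2}U_\rho+V_\rho-V_\rho^\circ\big).
\end{equation}

Let $\Xi_1\succeq\eta_2I$ be the open-loop covariance of $(\xi,h)$ at $\rho=0$, summed over time. Let $\Xi_2$ be that of the full state at $\rho=1$. Since $\Xi_2\succeq\Sigma_0+A(1)\Sigma_0A(1)^\top$, its quadratic form at $x=(\xi,y,h)$ is at least
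\[
\eta_2\big(\|\xi\|^2+\|h\|^2+\|A_0^\top\xi+2C^\top y+B_0h\|^2\big)\ \ge\ \tfrac12\eta_2\|x\|^2 .
\]
The coordinates $v$ and $Z=(Z_1,Z_2,Z_3)$ are defined by
\[
K_1x=-2Xy+\eta_3Z_1\Xi_1^{-1/2}\begin{bmatrix}\xi\\h\end{bmatrix},\qquad
K_2=\eta_3Z_2\Xi_2^{-1/2},\qquad X=X(v)+\eta_1X'(Z_3).
\]
The claims about $\Psi$ and the dimensions follow directly from these formulas.

\medskip\noindent\emph{Step 3: proof of (a).}
Work on $\B'$, at any $\rho\in[0,1]$. If the terms containing $\eta_1$ or $\eta_3$ are dropped, signals flow only from the $\omega$ register to $y$, then to the $u$ registers, and then to $h$. The resulting closed-loop matrix $\bar A$ is nilpotent. It satisfies $\|\bar A\|_2\le a$ for a moderate $a\ge1$ that is independent of the $\eta_i$.

The norm $|x|=\sum_{j<n}2^j\|\bar A^jx\|$ satisfies $\|x\|\le|x|\le(2a)^n\|x\|$ and $|\bar Ax|\le|x|/2$. So every matrix within $(2a)^{-n}/4$ of $\bar A$ has $t$th power of norm at most $(2a)^n(3/4)^t$. The true closed loop is such a matrix, which proves stability. The Lyapunov series can also be differentiated termwise, with moderate derivatives up to order three. The following estimates therefore hold in $C^2$ on $\B'$.

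At $\rho=1$ the closed-loop covariance is $\Xi_2+O(\eta_3)$. Hence $\eta_3^{-2}U_1=\|Z_2\|^2+O(\eta_3)$ and $V_1=V_1^\circ+O(\eta_3)$.

At $\rho=0$ we have $y_t=0$ for $t\ge1$. The initial value $y_0$ is uncorrelated with the rest of the state and contributes $O(\eta_3^4)$ to $U_0$ and $V_0$. So, in the same way, $\eta_3^{-2}U_0=\|Z_1\|^2+O(\eta_3)$ and $V_0=V_0^\circ+O(\eta_3)$.

At $\rho=\frac12$ the feedback is $u=Xy+O(\eta_3)x$. The last term of~\eqref{eq:output} is $O(\eta_1)$, by the Neumann series on $|\lambda|=1$ and Parseval's identity. Also $\tilde q(X)=\tilde q(X(v))+O(\eta_1)$. By orthogonality, $V_{1/2}$ equals $\|Z_3\|^2+\bar f(v)$ up to $O(\eta_1)+O(\eta_2)+O(\eta_3)$.

Inserting these estimates in~\eqref{eq:split} shows that
\begin{equation}\label{eq:approx}
F-\bar f(v)-\|Z\|^2\ \text{ is bounded by $\eps/2$ in $C^2$ on }\B' .
\end{equation}
This proves (a).

\medskip\noindent\emph{Step 4: proof of (b).}
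By~\eqref{eq:approx} and $f\le\bar f$, it suffices to show that every feasible schedule with $F\le1$ lies in $\B'$.

The state sequence is the open-loop response $x^\circ$ plus a linear image of $u$. The $\ell^2$ gain of this map is moderate and independent of $\eta_3$. The triangle inequality gives $V_\rho\ge V_\rho^\circ-c_1\sqrt{U_\rho}$, with $c_1$ moderate and independent of $\eta_3$. By~\eqref{eq:split},
\[
1\ \ge\ F\ \ge\ V_{1/2}+\tfrac12\eta_3^{-2}(U_0+U_1)-c_1^2\eta_3^2 .
\]
Thus $V_{1/2}\le2$ and $U_0,U_1\le4\eta_3^2$. At $\rho=1$ we have $K_2x^\circ=-u-K_2(x-x^\circ)$, so
\[
\eta_3\|Z_2\|=\big(\mathbb{E}\|K_2x^\circ\|^2\big)^{1/2}\le2\eta_3\big(1+O(\eta_3)\|Z_2\|\big).
\]
Hence $\|Z_2\|\le3$. The same argument at $\rho=0$, applied to the response with $y_0=0$, gives $\|Z_1\|\le3$.

The feedback in the middle is therefore $u=Xy+O(\eta_3)x$, with an error bound independent of $X$. From the initial state $(\xi_0,0,0)$ it produces $u_1=(XC+O(\eta_3))\xi_0$. This gives $\eta_2^2\|XC+O(\eta_3)\|^2\le V_{1/2}\le2$, and so $\|X\|\le2/\eta_2$.

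The first $2D$ samples of $o$ from the initial state $(\mathbf{e},0,0)$ are polynomials in the gain. They consequently differ by $O(\eta_3)$ from the samples under $u=Xy$. The latter cover the first two terms of~\eqref{eq:output}. Thus $\|Z_3\|^2+\|\tilde q(X)\|^2\le2+O(\eta_3)\le4$. The coefficient of $\tilde q$ that belongs to the appended polynomial now yields
\[
\kappa\|v\|^2\le2+O(\eta_1)(1+\|v\|).
\]
Hence $\|v\|\le2/\sqrt\kappa$ and $\|Z\|\le5$, as required.

\medskip\noindent\emph{Step 5: proof of (c).}
Let $\K$ and $\K^\star$ lie in $\B$. Denote the differences of their coordinates by $\Delta v$, $\Delta Z$, and $\Delta X$. We bound $Q_H$ from below by its term at $\rho=\frac12$, which is $\frac13\tr(\Sigma^\star\Delta^\top H\Delta)$.

Start the closed loop of $\K$ from $(B_0\bar u,0,0)$, for any $\bar u\in\mathbb{R}^m$. The delays in $G_1$ and $G_2$ exceed $2M^3$. So at the distinct times $\alpha_{ia}-1$, the output $o$ equals $\bar u_{ia}+O(\eta_3)\|\bar u\|$. It follows that $H\succeq B^\top PB\succeq\frac32\eta_1^{-2}I$.

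Start the closed loop of $\K^\star$ from $(\mathbf{e},0,0)$. At the times $\beta_{jb}$, the component $y$ runs through the unit vectors of $\mathbb{R}^m$, up to $O(\eta_3)$. The matrix $\Sigma^\star$ dominates the sum of $x_tx_t^\top$ over these times. Since $\|\Delta X\|\ge\sqrt2\|\Delta v\|$,
\[
\tr(\Delta\Sigma^\star\Delta^\top)^{1/2}\ \ge\ (1-O(\eta_3))\|\Delta X\|-O(\eta_3)\|\Delta Z\|\ \ge\ \|\Delta v\|-O(\eta_3)\|\Delta Z\| .
\]
Together the two bounds give $Q_H\ge\frac14\eta_1^{-2}\|\Delta v\|^2-\|\Delta Z\|^2$.

On the other hand, (a) and~\eqref{eq:defect} give $\D\ge-c_2\|\Delta v\|^2+\frac12\|\Delta Z\|^2$, where $c_2$ is moderate in $f$ and $T$. For $\eta_1$ small we conclude that
\[
(1+\eps-\tau)\,Q_H=\D+\eps\,Q_H\ge0 .
\]
This proves (c).\qed

\subsection{Proof of the Simulation Lemma}\label{app:circuit}

Let the gates be $g=1,\dots,\Gamma$, with targets $j_g$ and control sets $C_g$. Put $\Lambda=200\Gamma$. The vector $\zeta$ consists of $z_0,\dots,z_{p+1}$, with $z=z_{p+1}$, together with the variables $\gamma_g$, $e_g$, and $b_j$. The components of $\Phi$ are the residuals of the equations
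\begin{gather}
(1-\mathrm{i}\theta)z_0=1+\mathrm{i}\theta,\qquad z_j=z_{j-1}^2,\qquad
\big(1+\mathrm{i}\Lambda g(1-z)\big)\gamma_g=z-1,\label{eq:clock}\\
e_g=\prod_{j\in C_g}\frac{1-b_j}{2},\qquad
b_j^2=1+\sum_{g:\,j_g=j}\gamma_ge_g .\label{eq:bits}
\end{gather}

\medskip\noindent\emph{The clock.}
Equations~\eqref{eq:clock} give the stated formulas for $z_0$ and $z$. Write $z=(\upsilon-\mathrm{i})/(\upsilon+\mathrm{i})$, so that $\upsilon$ increases through $\mathbb{R}$ during each turn of $z$. The coefficient of $\gamma_g$ is $(\upsilon-2\Lambda g+\mathrm{i})/(\upsilon+\mathrm{i})$, which has modulus at least $1/(1+2\Lambda\Gamma)$. Moreover
\[
1+\gamma_g=\frac{\upsilon-2\Lambda g-\mathrm{i}}{\upsilon-2\Lambda g+\mathrm{i}} .
\]
Thus $1+\gamma_g$ goes once around the unit circle per turn. Outside the \emph{window} $|\upsilon-2\Lambda g|<\Lambda$ we have $|\gamma_g|\le2/\Lambda$. The windows are disjoint and occur in the order of the gates.

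Call $g$ the \emph{current} gate if $\upsilon$ is in its window. If $\upsilon$ is in no window, let any gate be current. The values $|\gamma_{g'}|$ of the other gates sum to at most $0.01$.

\medskip\noindent\emph{The bits.}
Consider any solution of~\eqref{eq:bits}. Let $g$ be the current gate and $\bar b=\max(1,\|b\|_\infty)$. Every $e_{g'}$ has modulus at most $\bar b^2$, so $|b_j|^2\le1+0.01\bar b^2$ for $j\ne j_g$. Since $j_g\notin C_g$, it follows that $|e_g|\le1+0.01\bar b^2$, and then $|b_{j_g}|^2\le3+0.03\bar b^2$. Hence $\bar b<2$.

For $j\ne j_g$ we now have $|b_j^2-1|\le0.04$, so $b_j$ is within $0.04$ of a sign. Outside the windows this holds for all $j$. Thus $e_g$ is within $0.05$ of some $\hat e\in\{0,1\}$, and $\hat e=1$ exactly when all the control bits are $1$. Therefore
\begin{equation}\label{eq:target}
\big|b_{j_g}^2-(1+\hat e\gamma_g)\big|\le0.14,\qquad|1+\hat e\gamma_g|=1 .
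\end{equation}

Now suppose only that $\|\Phi\|<r_0$. By induction, $z_j$ is within $4^jr_0$ of its exact value, and so $\gamma_g$ is within $O(r_0)$ of its exact value. For small $r_0$, the same argument gives $\bar b<2$, and the subsequent bounds hold up to $O(r_0)$.

\medskip\noindent\emph{Proof of (a).}
The Jacobian $\partial_\zeta\Phi$ is block triangular, with moderate off-diagonal blocks. The diagonal entries that come from~\eqref{eq:clock} have moderate inverses. After elimination of the $e_g$, the remaining block is the derivative in $b$ of the map $(b_j^2-\sum_{g:\,j_g=j}\gamma_ge_g(b))_j$.

This block is the sum of three matrices. The first is $2\diag(b)$, whose diagonal entries have modulus at least one. The second comes from the current gate. It occupies off-diagonal positions in one row and has $\infty$-norm at most $3+O(r_0)$, because $\|\nabla e_g\|_1\le\frac32$. The sum of these two has an inverse of $\infty$-norm at most $4+O(r_0)$. The third matrix comes from the other gates and has $\infty$-norm at most $0.02$. So the block has an inverse of $\infty$-norm at most $5$. Hence $(\partial_\zeta\Phi)^{-1}$ is moderate on $\{\|\Phi\|<r_0\}$, uniformly in $\theta$.

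On this set, $(\theta,\zeta)\mapsto(\theta,\Phi)$ is a local diffeomorphism to $\mathbb{R}\times\{\|\phi\|<r_0\}$. It is proper because $\zeta$ is bounded. It is therefore a covering of a convex set, and so a union of disjoint sheets. Over $(0,0)$ all $\gamma_g$ vanish, and the solutions correspond to the sign vectors $b$. The derivative $\partial_\theta\Phi$ is bounded and the second derivatives of $\Phi$ are constant, so implicit differentiation gives the $C^2$ bound.

\medskip\noindent\emph{Proof of (b) and (c).}
During the window of gate $g$, each bit other than the target remains near its sign, by continuity. In particular $\hat e$ is constant there. If $\hat e=0$, then~\eqref{eq:target} keeps the target within $0.14$ of its sign. If $\hat e=1$, then $b_{j_g}^2$ starts and ends near $1$ and winds once around the origin, so $b_{j_g}$ changes sign. This is the action of the gate, which proves~(b).

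As $\theta$ runs from $0$ to $\pm\infty$, the variable $z$ makes $\pm2^p$ turns, and $|z-1|=O(1/|\theta|)$. For $\phi=0$ this gives $\gamma_g=O(1/|\theta|)$ and $b_j^2=1+O(1/|\theta|)$. Beyond a moderate value of $|\theta|$ the last window has passed, and the signs are those of $\pi^{\pm2^p}(\iota)$. For smaller $|\theta|$, claim~(c) follows from the boundedness of $b$. The derivative bound in~(a) extends~(c) to $\phi\ne0$.\qed

\subsection{Proof of Proposition~\ref{prop:conp}}\label{app:conp}

Given a \textsc{Subset Sum} problem, let $a=(-a_0,a_1,\dots,a_{k_0})$ and $d=k_0+1$. The problem is solvable exactly when $a^\top v=0$ for some nonzero $v\in\{0,1\}^d$. Take
\[
f(v)=\mu^2\Big[\sum_j\big(v_j^2-\tfrac32v_j\big)^2+(a^\top v)^2+\big(\tfrac34-\kappa\big)\|v\|^2\Big].
\]
Here $\kappa>0$ is sufficiently small and such that $\frac34-\kappa$ is a rational square. The factor $\mu>0$ is such that $f\le\frac12$ on $[0,1]^d$. Apply Lemma~\ref{lem:real} with $\B\supset\{f+\|Z\|^2\le2\}$ and with $\eps$ sufficiently small. Let $c=\J_0+1$, so that $\G_c\subset\B$.

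Every minimizer lies within $O(\sqrt\eps)$ of the origin, where $F$ is strongly convex. So the minimizer is unique and nondegenerate. By~\eqref{eq:defect}, at a point $\K^\star+\Psi(v,Z)$ of $\B$,
\[
\D=\mu^2\Big[3\sum_j(v_j^2-v_j)^2+(a^\top v)^2-\kappa\|v\|^2\Big]+\|Z\|^2+O(\sqrt\eps)\,\|(v,Z)\|^2 .
\]

If $v$ is a nonzero $0/1$ solution, then $\D<0$ at $\K^\star+\Psi(v,0)$. The segment from $\K^\star$ to this point has $F\le\frac12+O(\sqrt\eps)\le1$. Hence $\tau>1$ somewhere on $\G_c$.

Suppose there is no solution. Write $v=\hat v+e$, where $\hat v$ is a nearest $0/1$ vector. Then $|v_j^2-v_j|\ge|e_j|/2$. Either $\hat v=0$, or $1\le|a^\top\hat v|\le|a^\top v|+\|a\|\|e\|$. In both cases
\[
\|v\|\le\|e\|+\sqrt d\,\big(|a^\top v|+\|a\|\|e\|\big).
\]
For small $\kappa$, the bracket in the formula for $\D$ is therefore at least $\kappa\|v\|^2$. So $\D$ dominates a positive multiple of $\|\K-\K^\star\|^2$ on $\G_c$. On this compact set, $Q_H$ is at most a multiple of the same quantity. By~\eqref{eq:tau}, $\sup_{\G_c}\tau<1$.\qed

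\end{document}
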